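# Short Proofs of the Instability of Local Scores in Branch-and-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branching policies for mixed-integer linear programming are often trained to reproduce strong branching scores. Cheng and Basu showed that an arbitrarily small error in these scores can turn a search tree of linear size into one of exponential size. We give a short proof of their theorem. Our instance minimizes a sum of two absolute values over the binary cube. Strong branching solves it with three nodes, while a perturbed score spends exponentially many nodes on Jeroslow's parity equation. The proof needs no table of LP values, no feasibility case analysis, and no analysis of node selection. We also give short proofs of the other four separations of Cheng and Basu, for cut selection, cut perturbation, tie-breaking, and sparse deviations. Every bound is at least as strong as the original.

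## 1 Introduction

A branch-and-cut solver for a mixed-integer linear program (MILP) usually chooses its branching variables and cutting planes by scoring the candidates and taking the best. Scores that look one step ahead, such as strong branching, require many linear programming (LP) solves. They are therefore often replaced by cheaper estimates.

### 1.1 Imitating local scores

One way to obtain an estimate is to train a model on the exact scores. The model is then judged by its error at individual nodes, although the solver pays for the entire tree. Cheng and Basu [4] studied the resulting question:

*Can a policy have almost the same scores as strong branching at every node, and still build a much larger tree?*

Their main theorem on branching [4, Theorem 4.1] says that it can, with an exponential gap and with an error as small as one likes. Their proof takes $n$ copies of a block with five variables, four constraints, and an objective coefficient that grows with $n$. Two lemmas solve the block LP under various fixings, and a third follows best bound search through the instance. A further case analysis shows that the children evaluated by strong branching are feasible.

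### 1.2 Our contributions

We prove the same theorem (Theorem 4.1 below) from a scaled copy of the problem

$$
\min\ \Bigl|s-\frac12\Bigr|+\Bigl|s-\frac{x_1+\dots+x_{2n+1}}{2n+1}\Bigr|,\qquad s,x_1,\dots,x_{2n+1}\in\{0,1\}.
$$

Each step of the proof can be read from this formula. Every fixing is feasible, so all strong branching scores tie once the objective is small enough. If $s$ is fixed, the relaxation copies its value into every $x_i$ and is integral. If instead at most $n$ of the $x_i$ are fixed, the relaxation still has value zero.

We treat the remaining separations of [4] in the same spirit. Table 1 lists the bounds. No proof below relies on a result from another paper.

**Table 1.** Small tree versus large tree in each separation.

| Separation | Bounds in [4] | Bounds here |
|---|---|---|
| **Score error $\varepsilon$ (Theorem 4.1)** | $2n+1$ vs. $2^{n+1}-1$ | $3$ vs. $2^{n+2}-1$ |
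| Tie-breaking (Proposition 4.2) | $2n+1$ vs. $2^{n+1}-1$ | the same |
| $k$ deviations (Theorem 4.3) | $2n+1$ vs. $2^{k+1}n/7$ | $2n+1$ vs. $2^k(2n+1)$ |
| Cut selection (Theorem 3.1) | $2m+1$ vs. $1+6(2^{\lfloor m/9\rfloor}-1)$ | $2m+1$ vs. $2^{m+1}-1$ |
| Cut perturbation (Theorem 3.2) | $1$ vs. $2^{m+1}-1$ | the same |

**Organization.** Section 2 fixes the model. Sections 3 and 4 state the results, Section 5 proves them, and Section 6 discusses their scope. A reader who wants only the main theorem can go from Section 2 to Section 4.1 and then to Section 5.2.1.

### 1.3 Related work

**Sensitivity of score-based policies.** All five separations are due to Cheng and Basu [4], and we know of no other proofs of them. We keep two devices from their proof of the main theorem: scaling the objective below the threshold in the product score, and adding a bonus to the scores of the bad variables. We also follow them in deviating on the first $k$ levels and in comparing a block cut with a weakened copy. Their cut examples build on Shah, Dey and Molinaro [8] and on Basu et al. [3]. Dey et al. [5] showed that exact strong branching can itself be exponentially suboptimal.

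**Lower bounds on tree size.** The parity argument is Jeroslow's [6]. The closest earlier use of it is by Balcan et al. [2, Theorem 3.2], who join a large and a small Jeroslow system into one infeasible instance. Its tree jumps from constant to exponential size as the weight in a linear score crosses a threshold. Our variable $s$ plays the part of their small system. Sharma [9, Appendix E.3] couples binary selectors to parity equations in a hardness construction for algorithm configuration. The walk in Lemma 5.1 is a Delayer strategy in the sense of Pudlák and Impagliazzo [7].

## 2 Preliminaries

We use the model of [4].

### 2.1 Trees and Scores

A *0–1 MILP* $I$ maximizes a linear function over a polyhedron, with some variables binary and the others continuous. It is a *packing instance* if all variables are binary and it has the form $\max\{\mathbf c^\top\mathbf x: A\mathbf x\le\mathbf b\}$ with nonnegative data. We write $\mathrm{OPT}$ for the optimal value and $z(N)$ for the LP value at a branch-and-bound node $N$.

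A node is pruned if its LP is infeasible, if its LP solution is integral, or if $z(N)$ is at most the value of a known feasible solution. Otherwise it is branched into two children, which fix one binary variable to $0$ and to $1$. In particular,

$$
\text{every node with } z(N)>\mathrm{OPT}\text{ is branched.}\tag{1}
$$

A score-based policy branches on a candidate of maximum score. Let $\Delta^{(0)}(N,j)$ and $\Delta^{(1)}(N,j)$ be the decreases in LP value from fixing variable $j$ to $0$ and to $1$, taken to be $\infty$ for an infeasible child. Strong branching, denoted $\pi_{\mathrm{SB}}$, uses the product score [1]

$$
\mathrm{Score}_{\mathrm{SB}}(N,j)=\max\{\Delta^{(0)}(N,j),\eta\}\cdot\max\{\Delta^{(1)}(N,j),\eta\},\tag{2}
$$

where $\eta>0$ is a fixed constant.

A *cut* is a valid inequality $\boldsymbol\alpha^\top\mathbf x\le\beta$ violated by the root LP optimum $\mathbf x_{\mathrm{LP}}$. Its *efficacy* is $(\boldsymbol\alpha^\top\mathbf x_{\mathrm{LP}}-\beta)/\|\boldsymbol\alpha\|_2$. Its *LP bound improvement* is the decrease in the root LP value when it alone is added. The root LP value after adding a cut set $\mathcal C$ is $z_{\mathrm{LP}}(I;\mathcal C)$.

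### 2.2 Tree Size Metrics

We write $|\mathcal T_\pi(I;\mathcal C)|$ for the number of nodes, including the root, that policy $\pi$ creates after $\mathcal C$ is added. We omit $\mathcal C$ when it is empty. The minimum over all branching and node selection rules is $|\mathcal T(I;\mathcal C)|$.

**Standing assumptions.** The candidates at a node are the binary variables that are fractional in an optimal LP solution. Ties go to the smallest index unless another rule is named. Nodes are selected by best bound in [4]. Our proofs hold for every node selection rule and every choice of optimal LP solutions.

## 3 Cutting Plane Selection

### 3.1 LP Bound Improvement versus Efficacy

The first result says that the cuts with the larger bound improvement can give the larger tree.

**Theorem 3.1** (cf. [4, Theorem 3.1]). *For every $m\ge1$ there are an instance $I_m$ with $3m$ binary variables and sets $\mathcal C_1,\mathcal C_2$ of $m$ cuts each with the following properties.*

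1. *The best $m$ cuts of $\mathcal C_1\cup\mathcal C_2$ are $\mathcal C_1$ by efficacy and $\mathcal C_2$ by LP bound improvement.*
2. *Every branching policy $\pi$, and in particular $\pi_{\mathrm{SB}}$, satisfies*

$$
|\mathcal T_\pi(I_m;\mathcal C_1)|\le 2m+1\qquad\text{and}\qquad|\mathcal T_\pi(I_m;\mathcal C_2)|\ge 2^{m+1}-1 .
$$

### 3.2 Perturbed Right-Hand Sides

An exponential gap also occurs between two almost identical cut sets.

**Theorem 3.2** (cf. [4, Theorem 3.3]). *Let $\varepsilon>0$ and $n\ge4$, and put $m=\lfloor n/3\rfloor$ and $\varepsilon'=\min\{1/4,\varepsilon/m\}$. There are an instance $I$ with $n$ variables and cut sets $\mathcal C,\widetilde{\mathcal C}$ with the following properties.*

1. *Raising each right-hand side in $\mathcal C$ by $\varepsilon'$ gives $\widetilde{\mathcal C}$.*
2. *$|z_{\mathrm{LP}}(I;\mathcal C)-z_{\mathrm{LP}}(I;\widetilde{\mathcal C})|=m\varepsilon'\le\varepsilon$.*
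3. *Each set closes at least a fraction $1-2\varepsilon'$ of the gap between the root LP value and $\mathrm{OPT}$.*
4. *$|\mathcal T(I;\mathcal C)|=1$ and $|\mathcal T(I;\widetilde{\mathcal C})|=2^{m+1}-1$.*

Section 5.1 derives both theorems from one block with two variables.

## 4 Branching Variable Selection

### 4.1 Small Score Differences

We now state the main theorem.

**Theorem 4.1** (cf. [4, Theorem 4.1]). *For every $n\ge1$ there is a 0–1 MILP $\widetilde I_n$ with $2n+4$ variables such that, for every $\varepsilon>0$, some policy $\hat\pi$ with scoring function $\widehat{\mathrm{Score}}$ has the following properties.*

1. *At every feasible node $N$ of any branch-and-bound tree for $\widetilde I_n$, and for every candidate $j$,*

$$
\bigl|\widehat{\mathrm{Score}}(N,j)-\mathrm{Score}_{\mathrm{SB}}(N,j)\bigr|\le\varepsilon .
$$

2. *The tree sizes satisfy*

$$
|\mathcal T_{\pi_{\mathrm{SB}}}(\widetilde I_n)|=3\le 2n+1\qquad\text{and}\qquad|\mathcal T_{\hat\pi}(\widetilde I_n)|\ge 2^{n+2}-1 .
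$$

The proof is in Section 5.2.1. As in [4], the instance depends on $\eta$ but not on $\varepsilon$, and all scores are finite. Two of its variables are continuous, which the statement in [4] allows. Remark 5.2 gives a pure binary variant.

### 4.2 Tie-Breaking and Sparse Deviations

The last two statements of [4] prescribe a small tree of exactly $2n+1$ nodes. Section 5.2.2 proves both with one family of packing instances $P_n$, $n\ge1$, where $P_n$ has $3n+1$ variables.

**Proposition 4.2** (cf. [4, Proposition 4.2]). *There are policies $\pi_{\min}$ and $\pi_{\max}$ that share a scoring function and differ only in tie-breaking, such that for every $n\ge 1$,*

$$
|\mathcal T_{\pi_{\min}}(P_n)|=2n+1\qquad\text{and}\qquad|\mathcal T_{\pi_{\max}}(P_n)|\ge2^{n+1}-1 .
$$

**Theorem 4.3** (cf. [4, Theorem 4.4]). *For every $n\ge1$ and $k\in\{0,\dots,n\}$ there is a policy $\hat\pi_{n,k}$ that disagrees with $\pi_{\mathrm{SB}}$ at exactly $k$ internal nodes of the strong branching tree of $P_n$, and*

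$$
|\mathcal T_{\pi_{\mathrm{SB}}}(P_n)|=2n+1,\qquad|\mathcal T_{\hat\pi_{n,k}}(P_n)|\ge2^k(2n+1).
$$

## 5 Proofs of the Main Results

### 5.1 Proofs for Cutting Plane Selection

#### 5.1.1 The Instance Family

Let $m\ge1$, $0<\delta\le\frac12$ and $\gamma=\delta/m$. Define $H=H(m,\delta)$ by

$$
\max\ \sum_{t=1}^m(u_t+v_t+\gamma v_t)\qquad\text{s.t.}\quad 2u_t+v_t\le2,\quad u_t,v_t\in\{0,1\}\quad(t=1,\dots,m).
$$

The integer points of a block $(u_t,v_t)$ are $(0,0)$, $(1,0)$ and $(0,1)$. Hence $\mathrm{OPT}=m+\delta$, and the inequalities

$$
\mathcal C(\theta)=\{u_t+v_t\le1+\theta:\ t=1,\dots,m\},\qquad 0\le\theta\le\tfrac12,
$$

are valid. Under $\mathcal C(\theta)$ a block has value at most $1+\theta+\gamma$, with equality only at the feasible point $(\theta,1)$. So this point is the unique LP optimum of each block, and

$$
z_{\mathrm{LP}}(H;\mathcal C(\theta))=\mathrm{OPT}+m\theta.\tag{3}
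$$

The set $\mathcal C(\frac12)$ follows from $2u_t+v_t\le2$ and $v_t\le1$. Thus $\theta=\frac12$ describes the relaxation without cuts, and $\mathcal C(\theta)$ consists of cuts whenever $\theta<\frac12$.

**Lemma 5.1.** $|\mathcal T(H;\mathcal C(\delta))|=2^{m+1}-1$.

*Proof.* For the upper bound, branch on $u_1,\dots,u_m$ in turn. Each equals $\delta$ until it is fixed, and fixing it moves the block optimum to $(0,1)$ or $(1,0)$. All nodes at depth $m$ are therefore integral.

For the lower bound, walk down any tree from the root. The first time the walk meets a branching in a given block, choose either child, and label the block with whichever of $(1,0)$ and $(0,1)$ agrees with that choice. At later branchings in this block, follow the label.

Suppose that some block is still unlabelled. Use the labels in the labelled blocks and $(\delta,1)$ in the others. This point is LP feasible at the current node and has value at least $m+\delta+\gamma>\mathrm{OPT}$, so the walk continues by (1). Every walk thus makes $m$ free choices, and different choices end in different leaves. The tree has at least $2^m$ leaves, and hence at least $2^{m+1}-1$ nodes. ∎

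#### 5.1.2 Proof of Theorem 3.1

Form $I_m$ from $H(m,\frac12)$ by adding binary variables $w_1,\dots,w_m$, constraints $3w_t\le1$, and objective terms $3w_t$. The unique root optimum has $(u_t,v_t,w_t)=(\frac12,1,\frac13)$. Let $\mathcal C_1=\mathcal C(0)$ and $\mathcal C_2=\{w_t\le0: t=1,\dots,m\}$.

A cut of $\mathcal C_1$ has improvement $\frac12$ and efficacy $1/\sqrt8$. A cut of $\mathcal C_2$ has improvement $1$ and efficacy $1/3<1/\sqrt8$. This proves item 1.

Under $\mathcal C_1$ each pair $(u_t,v_t)$ equals $(0,1)$, so the only candidates are the free $w_t$. The child $w_t=1$ is always infeasible, so there are at most $m$ branchings and $2m+1$ nodes. Under $\mathcal C_2$ the $w_t$ vanish and $H(m,\frac12)$ remains. Lemma 5.1 gives the lower bound. ∎

#### 5.1.3 Proof of Theorem 3.2

Let $I$ be $H(m,\varepsilon')$ with $n-2m$ further variables fixed to zero. Take $\mathcal C=\mathcal C(0)$ and $\widetilde{\mathcal C}=\mathcal C(\varepsilon')$, which gives item 1. By (3), the gap is $m/2$ without cuts, $0$ under $\mathcal C$, and $m\varepsilon'$ under $\widetilde{\mathcal C}$. This gives items 2 and 3. Under $\mathcal C$ the unique root optimum is integral, and Lemma 5.1 completes item 4. ∎

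### 5.2 Proofs for Branching Variable Selection

#### 5.2.1 Proof of Theorem 4.1

For $\mathbf x\in[0,1]^{2n+1}$, let $\bar x$ be the average of the coordinates. We start with Jeroslow's observation [6].

> **(J)** After at most $n$ coordinates are fixed to $0$ or $1$, the equation $\bar x=\frac12$ still has a solution, and every solution has a fractional coordinate.

Indeed, the sum of the coordinates can still take every value in $[n,n+1]$, and the equation asks for the sum $n+\frac12$.

**The instance.** Let $\widetilde I_n$ have binary variables $s,x_1,\dots,x_{2n+1}$, in this order, and continuous variables $r_1,r_2$:

$$
\max\ -\frac\eta2\,(r_1+r_2)\qquad\text{s.t.}\qquad r_1\ge\pm\bigl(s-\tfrac12\bigr),\qquad r_2\ge\pm(s-\bar x).
$$

The LP at any node amounts to minimizing

$$
f(s,\mathbf x)=\bigl|s-\tfrac12\bigr|+|s-\bar x|
$$

over a face of the unit cube. Since $0\le f\le\frac32$ on the cube, every node is feasible and has LP value in $[-\frac34\eta,0]$. Every improvement is thus less than $\eta$, and (2) shows that every strong branching score equals $\eta^2$.

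Define $\widehat{\mathrm{Score}}$ to be $\eta^2$ on $s$ and $\eta^2+\varepsilon$ on each $x_i$. Item 1 follows.

**The small tree.** At the root the minimum of $f$ is $0$, which forces $s=\frac12$. All scores tie and $s$ has the smallest index, so $\pi_{\mathrm{SB}}$ branches on $s$. In either child $f=\frac12+|s-\bar x|$, and its unique minimizer is the integral point $\mathbf x=(s,\dots,s)$. Hence the tree has three nodes, and $\mathrm{OPT}=-\eta/4$.

**The large tree.** Consider a node at which $s$ is free and at most $n$ of the $x_i$ are fixed. By (J), the minimum of $f$ is still $0$, and every minimizer has $\bar x=s=\frac12$ and so has a fractional $x_i$. The LP value is $0>\mathrm{OPT}$, so the node is branched by (1), and $\hat\pi$ selects some $x_i$. By induction, this applies to every node of depth at most $n$. The tree therefore contains a complete binary tree of depth $n+1$, which has $2^{n+2}-1$ nodes. ∎

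**Remark 5.2 (A pure binary variant, independent of $\eta$).** This remark is not needed for the theorem. On binary variables $s_1,s_2,x_1,\dots,x_{2n+1}$, in this order, consider

$$
\max\ -\bar x\qquad\text{s.t.}\qquad\bar x\ge\tfrac12,\qquad\bar x\ge\bigl|s_1-\tfrac12\bigr|+\bigl|s_2-\tfrac12\bigr| .
$$

These are five linear inequalities. Fixing both $s_1$ and $s_2$ forces $\mathbf x=\mathbf 1$, so $\mathrm{OPT}=-1$. By (J), a node that fixes at most one $s_j$ and at most $n$ of the $x_i$ has value $-\frac12$, and each of its optima has a fractional $s_j$ and a fractional $x_i$.

At the root and after fixing one $s_j$, every candidate $x_i$ therefore has the least possible score $\eta^2$. Strong branching fixes both $s_j$ and stops with $7$ nodes, which is at most $2n+1$ for $n\ge3$. At a node of depth less than $n$ that fixes no $s_j$, all scores equal $\eta^2$. Adding $\varepsilon$ to the scores of the $x_i$ at depths less than $n$ thus gives at least $2^{n+1}-1$ nodes. Deeper scores, which here may be infinite, are left unchanged.

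#### 5.2.2 Proofs of Proposition 4.2 and Theorem 4.3

Let $P_n$ have binary variables $w_1,\dots,w_n,x_1,\dots,x_{2n+1}$, in this order:

$$
\max\ (w_n+\bar x)+\sum_{i=1}^n w_i\qquad\text{s.t.}\qquad w_n+\bar x\le1,\qquad 2w_i\le1\quad(i=1,\dots,n).
$$

Integer solutions have $\mathbf w=\mathbf 0$, so $\mathrm{OPT}=1$. Let $\pi_{\min}$ and $\pi_{\max}$ use a constant score and break ties by the smallest and the largest index, respectively.

Call a node *shallow* if $w_n$ is free, no $w_i$ is fixed to $1$, and at most $n$ of the $x_i$ are fixed. At such a node, (J) allows $w_n+\bar x$ and all free $w_i$ to reach their upper bounds together. Every optimum therefore has all free $w_i$ equal to $\frac12$ and $\bar x=\frac12$. By (1) and (J), the node is branched, and its candidates include all free $w_i$ and some $x_i$.

At a shallow node, then, $\pi_{\max}$ selects some $x_i$ and $\pi_{\min}$ selects the first free $w_i$. Strong branching also selects the first free $w_i$, because the child $w_i=1$ is infeasible and the score is infinite. This has two consequences.

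- **(a)** For each $k\le n$, the tree of $\pi_{\max}$ has $2^k$ nodes at depth $k$. All are shallow and fix no $w_i$.
- **(b)** From a shallow node that fixes no $w_i$, both $\pi_{\min}$ and $\pi_{\mathrm{SB}}$ branch on $w_1,\dots,w_n$ in turn, giving a subtree of at least $2n+1$ nodes. From the root the count is exactly $2n+1$, since the node $\mathbf w=\mathbf 0$ has the unique optimum $\mathbf x=\mathbf 1$.

Proposition 4.2 follows from (a) and (b).

For Theorem 4.3, let $\hat\pi_{n,k}$ follow $\pi_{\max}$ at depths less than $k$ and $\pi_{\mathrm{SB}}$ at all other depths. The strong branching tree has one internal node at each depth $0,\dots,n-1$, and these nodes are shallow. The two policies therefore disagree at exactly the first $k$ of them. By (a) and (b), the tree of $\hat\pi_{n,k}$ contains $2^k$ disjoint subtrees with at least $2n+1$ nodes each. ∎

## 6 Conclusion and Discussion

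The main theorem of Cheng and Basu needs only one variable that finishes the search, a parity equation that prolongs it, and a score that does not distinguish the two.

Both the original proof and ours use exact ties. The statement makes this unavoidable, because the instance is chosen before $\varepsilon$. If strong branching had a unique best candidate at every internal node of its finite tree, every sufficiently accurate score would reproduce that tree. The theorem is thus consistent with guarantees for imitation that assume a margin between the best and second best scores.
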